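# EXACT LOCAL SOLUTION OF THE NONCONVEX $L_1$ TRUST REGION SUBPROBLEM IN SMOOTHED SUBEXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region methods based on an exact penalty function minimize a piecewise quadratic model at each iteration. When the model is indefinite, even a stationary point is believed to be hard to compute exactly. We consider the subproblem with the $L_1$ penalty, the $L_\infty$ trust region, $n$ variables and $m$ constraints. The Hessian and the Jacobian are arbitrary, while the gradient and the constraint values carry a small random perturbation. Let $\Lambda$ bound the dimension, the norms of the data and the reciprocal of the perturbation size. A randomized algorithm is given which returns an exact strict local minimizer with probability at least $1-1/\Lambda$. In exact arithmetic, its expected number of convex quadratic programs and linear algebra operations is $\Lambda^{\exp(O(\sqrt{\log(n+m)}))}$. This is $\exp((n+m)^{o(1)})$ when $\Lambda$ is polynomial in the dimension. For $m=0$ the bound is $\Lambda^{O(\log n/\log\log n)}$, and it is polynomial if in addition the Hessian has no positive diagonal entry. The first bound also applies to nonconvex quadratic programs with linear inequalities and bounded variables.

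*Key words:* Trust region subproblem, Nonconvex quadratic programming, Local minimizer, Smoothed analysis.

## 1. Introduction

One attraction of trust region methods is that the Hessian of the model may be indefinite. For constrained optimization, Fletcher(1981) combined a trust region with the $L_1$ exact penalty function, and Yuan(1995) used the $L_\infty$ penalty. Liu and Yuan(2001) proposed a method which needs no regularity of the constraints and solves a piecewise quadratic subproblem and a quadratic programming subproblem at each iteration. Their theory allows indefinite matrices and other norms for the trust region, and it assumes that the subproblems are solved exactly. In their last section they ask for an efficient algorithm for the piecewise quadratic subproblem.

In this paper we study that subproblem in the form

$$\min\ \ \psi(x)=g^Tx+\tfrac12x^TBx+\sum_{i\in E}|c_i+a_i^Tx|+\sum_{i\in I}\max\{0,-c_i-a_i^Tx\} \tag{1.1}$$

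$$s.t.\ \ x\in X=[-1,1]^n, \tag{1.2}$$

where $B$ is symmetric and $E$, $I$ partition $\{1,\dots,m\}$. The radius and the penalty parameter have been scaled to one. The first subproblem of Liu and Yuan has $g=0$, and Fletcher's has a general $g$.

The worst case results are negative. Murty and Kabadi(1987) showed that testing local optimality in quadratic programming is hard. Ahmadi and Zhang(2022) proved that finding a local minimizer of a quadratic on a polytope is NP-hard. Fearnley, Goldberg, Hollender and Savani(2024) proved that computing a Kuhn-Tucker point of (1.1)-(1.2) is CLS-complete, already for $m=0$. Polynomial algorithms exist for a ball with a fixed number of linear constraints, see Hsia and Sheu(2013). An $\epsilon$-approximate Kuhn-Tucker point can be found in time polynomial in $1/\epsilon$, see Ye(1998), but an exact one may require an exponentially small $\epsilon$.

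It is natural to ask whether this hardness survives a small perturbation of the data, in the sense of the smoothed analysis of Spielman and Teng(2004). Almost all perturbations make every solution nondegenerate (Spingarn and Rockafellar(1979)). Quantitative results of this kind are known for the *global* solution, see Spielman and Teng(2003) for linear programming and Beier and Vöcking(2006) for binary problems. They do not settle our question. There may be exponentially many local solutions, and a descent method may select one that is almost degenerate.

Kelner and Nikolova(2007) obtained a smoothed bound for quasi-concave minimization of fixed rank. For local search in the maximum cut problem with perturbed edge weights, Etscheid and Röglin(2017) proved a quasi-polynomial bound, and Angel, Bubeck, Peres and Wei(2017) proved a polynomial bound for complete graphs. Those two proofs use the discreteness of the moves. We know of no earlier subexponential smoothed bound for exact local solution of general nonconvex quadratic programs.

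We prove such a bound. Put $N=n+m$. The matrices are arbitrary, and only the $N$ numbers in $g$ and $c$ are random. Let $\Lambda$ bound $N$, the norms of the data and the reciprocal of the perturbation size (Assumption 2.1). With probability at least $1-1/\Lambda$, an exact strict local minimizer is found with the following expected numbers of operations.

| Subproblem | Operations | Result |
|---|---|---|
| general | $\Lambda^{\exp(O(\sqrt{\log N}))}$ | Theorem 4.5 |
| $m=0$ | $\Lambda^{O(\log n/\log\log n)}$ | Theorem 4.5 |
| $m=0$, all $B_{jj}\le0$ | $\Lambda^{O(1)}$ | Theorem 3.4 |

Arithmetic is exact. An operation is a convex quadratic program, a linear system or an eigenvalue problem of order $O(N)$, a function evaluation, or a random draw. The point returned solves the given problem itself, and it is no worse than a prescribed reference step such as the Cauchy step. The exponents are large, so these are complexity results and not a practical method. A polynomial bound for the general case is not proved.

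The algorithm hides the given data at a random position in an artificial random walk, and follows the walk with a descent method. Since the objective is bounded, the iterates are stable at most times. A stable iterate is largely determined before the latest noise is seen, so it can choose among only a few active sets. Fresh noise makes all of these less degenerate, which leaves still fewer choices on the next time scale. After a few scales no degeneracy remains. The fact that a minimizer rarely moves under random perturbation is familiar in online learning, see Kalai and Vempala(2005), and especially Devroye, Lugosi and Neu(2013) for random walks. Our Lemma 3.3 is a version of that idea for approximate local minimizers.

The algorithm is stated in section 2. Section 3 studies its iterates along the walk. Section 4 contains the local analysis and the main theorem. Section 5 gives consequences and limitations.

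We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A$ for the matrix with rows $a_i^T$. We assume $N\ge3$. All constants in $O(\cdot)$ are absolute.

## 2. The Algorithm

Let $U$ be the product of the intervals $[-1,1]$ for $i\in E$ and $[-1,0]$ for $i\in I$. The penalty term in (1.1) is $\varphi(c+Ax)$, where $\varphi(y)=\max_{u\in U}u^Ty$. Define

$$Z=X\times U,\qquad M=\begin{pmatrix}B&A^T\\-A&0\end{pmatrix},\qquad q=(g,-c). \tag{2.1}$$

The matrices are fixed throughout, and we write $\psi_q$ for the objective with data $q$.

**Assumption 2.1.** *An integer $\Lambda\ge N$ is known such that (1) $\|B\|+\|A\|\le\Lambda$; (2) $q$ is random with $\mathbb E\|q\|\le\Lambda$; (3) for every $w\in\Re^N$, the laws of $q$ and $q+w$ have total variation distance at most $\Lambda\|w\|$.*

For example, let $q$ be an arbitrary vector plus independent Gaussian errors with standard deviation $\sigma$. Then (3) holds if $\Lambda\ge1/\sigma$. For independent errors uniform on intervals of length $\sigma$, it holds if $\Lambda\ge\sqrt N/\sigma$. The algorithm does not need to know the law of $q$.

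A point $z=(x,u)\in Z$ is a Kuhn-Tucker pair for the data $q$ if $-(Mz+q)$ is normal to $Z$ at $z$. We parametrize these pairs by the normal map of Robinson(1992). For $v\in\Re^N$, let $z(v)=(x(v),u(v))$ be the projection of $v$ onto $Z$, and put

$$Q(v)=z(v)-Mz(v)-v. \tag{2.2}$$

Then $z(v)$ is a Kuhn-Tucker pair for the data $Q(v)$. Conversely, a pair $(x,u)$ for the data $(g,-c)$ arises from

$$v=(x-g-Bx-A^Tu,\ \ u+c+Ax). \tag{2.3}$$

The map $Q$ has Lipschitz constant at most $\Lambda+1$.

Each component $v_i$ is associated with one interval of the box $Z$. The *pattern* of $v$ records whether $v_i$ is at or below the lower endpoint, at or above the upper endpoint, or strictly between them. In the last case $i$ is called *free*. There are $3^N$ patterns. The vectors with a given pattern form a *cell*, and $Q$ is affine on its closure. For a given pattern, let $F$ and $J$ be the sets of free $x$-indices and free $u$-indices, and put

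$$\Phi=F\cup J,\qquad Y=\{p\in\Re^n:\ p_j=0\ (j\notin F),\ \ a_i^Tp=0\ (i\in J)\}. \tag{2.4}$$

The following descent procedure has two tolerances $\epsilon$ and $\rho$.

**Procedure 2.2.** *Given $x\in X$ and $q$.*

*Step 1. Compute the solution $x^+$ and a multiplier $u\in U$ of the convex problem*

$$\min_{y\in X}\ (g+Bx)^Ty+\varphi(c+Ay)+\tfrac\Lambda2\|y-x\|^2. \tag{2.5}$$

*Then $(x^+,u)$ is a Kuhn-Tucker pair for the data obtained by adding $\Lambda(x^+-x)-B(x^+-x)$ to $g$. Let $v$ be the corresponding vector (2.3).*

*Step 2. If $\|Q(v)-q\|>\epsilon$, set $x=x^+$ and go to Step 1.*

*Step 3. If $Y\neq\{0\}$ for the pattern of $v$, find a unit vector $p\in Y$ minimizing $p^TBp$. If one of the points $x^+\pm\rho p/(2\Lambda)$ is in $X$ and has value at most $\psi_q(x^+)-\epsilon^2/(8\Lambda)$, call it $x$ and go to Step 1. In all other cases return $v$.*

We use a constant $K=\Lambda^{C_0}$, where $C_0$ is a large absolute integer. The proofs require $K$ to exceed finitely many fixed polynomials in $\Lambda$, none of which involves the parameters below. For $j=0,1,\dots$ define

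$$e_j=10^j-1,\qquad f_j=10^j,\qquad s_j=K^{-3e_j-1}\qquad\text{if } m>0, \tag{2.6}$$

$$e_j=6j,\qquad f_j=1,\qquad s_j=K^{-e_j-1}\qquad\text{if } m=0. \tag{2.7}$$

If $m>0$, let $L$ be the least positive integer with $10^{L(L-1)/2}\ge N$. If $m=0$, let $L=\lceil\log N/\log\log N\rceil$. Set

$$T=K^{2e_L},\qquad \rho=s_LK^{-7},\qquad \epsilon=\rho^2/K,\qquad \theta=1/(12\Lambda^3). \tag{2.8}$$For independent standard Gaussian vectors $\xi_i\in\Re^n$ and $\zeta_i\in\Re^m$, let

$$W_t=\theta\Big(T^{-1/2}\sum_{i=1}^t\xi_i,\ \ T^{-3/2}\sum_{i=1}^t(t-i+1)\zeta_i\Big). \tag{2.9}$$

Thus the gradient follows a random walk and the constraint values follow an integrated random walk. The integration keeps the total variation of the constraint values bounded in expectation, which matters because the penalty term has kinks.

Finally, let $d(q)\in X$ be any measurable reference step, for example $d(q)=0$ or a Cauchy step. Its evaluation counts as one operation. All ties are broken by fixed measurable rules.

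**Algorithm 2.3.**

*Step 0. Given $B$, $A$, $q$ and $\Lambda$, compute the parameters (2.8).*

*Step 1. Draw $\tau$ uniformly from $\{T+1,\dots,2T\}$, and draw the walk (2.9). Put $q_t=q+W_t-W_\tau$, so that $q_\tau=q$.*

*Step 2. For $t=0,\dots,\tau$, choose among $d(q_t),x_0,\dots,x_{t-1}$ a point with the least value of $\psi_{q_t}$. Apply Procedure 2.2 to this point and $q_t$. Call the result $v_t$, and put $x_t=x(v_t)$.*

*Step 3. Take the pattern of $v_\tau$. If $M_{\Phi\Phi}$ is nonsingular, solve $Q(v^*)=q_\tau$, using the affine formula for $Q$ on this cell. If $v^*$ is interior to the cell and $B$ is positive definite on $Y$, accept and output $x(v^*)$. In all other cases report failure.*

## 3. Global Behaviour of the Algorithm

The results of this section use only descent. From (2.9), for $t\le3T$,

$$\mathbb E\|W_t\|^2\le27\theta^2N. \tag{3.1}$$

**Lemma 3.1.** *Procedure 2.2 terminates, and its output satisfies $\|Q(v)-q\|\le\epsilon$ and $\psi_q(x(v))\le\psi_q(x)$, where $x$ is the input. Under Assumption 2.1, the expected number of operations of Algorithm 2.3 is $(KT/\epsilon)^{O(1)}$.*

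*Proof.* After adding a constant, the objective of (2.5) majorizes $\psi_q$ and equals it at $x$. By strong convexity,

$$\psi_q(x^+)\le\psi_q(x)-\tfrac\Lambda2\|x^+-x\|^2.$$

Also $\|Q(v)-q\|\le2\Lambda\|x^+-x\|$. Hence every return to Step 1 lowers $\psi_q$ by at least $\epsilon^2/(8\Lambda)$. On $X$ we have $|\psi_q|\le\Lambda^{O(1)}(1+\|q\|)$, and the data met in the algorithm have expected norm at most $\Lambda+1$ by (3.1). There are at most $2T+1$ calls, each preceded by at most $2T+1$ evaluations. This gives the bound. ∎

It is easier to analyse the following *model experiment*. The vector $q_0$ has the law of $q$ and is independent of $\tau$ and of the walk. We set $q_t=q_0+W_t$, continue Step 2 up to $t=3T$, and apply Step 3 at time $\tau$. Let $\mathcal F_t$ be generated by $q_0$ and $\xi_i,\zeta_i$ for $i\le t$. In this experiment $x_t$ is $\mathcal F_t$-measurable, and the later $\xi_i,\zeta_i$ are independent of $\mathcal F_t$.

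**Lemma 3.2.** *Under Assumption 2.1, the probabilities of acceptance in Algorithm 2.3 and in the model experiment differ by at most $1/(2\Lambda)$.*

*Proof.* In both cases acceptance is the same function of $q_0$, $\tau$ and the walk. Given $\tau$ and the walk, $q_0$ has the law of $q-W_\tau$ in the algorithm and the law of $q$ in the experiment. By Assumption 2.1(3) and (3.1), the difference is at most $\Lambda\theta\sqrt{27N}\le1/(2\Lambda)$. ∎

The next lemma gives stability on every time scale.

**Lemma 3.3.** *Under Assumption 2.1, in the model experiment, for each integer $1\le\ell\le T$,*

$$\mathbb E\big(\|x_\tau-x_{\tau-\ell}\|+\|q_\tau-q_{\tau-\ell}\|\big)\le K\sqrt{\ell/T}. \tag{3.2}$$

*Proof.* Write $\alpha=\sqrt{\ell/T}$, $q_t=(g_t,-c_t)$ and $V_t=\psi_{q_t}(x_t)$. For $t\le3T$, each component of $c_t-c_{t-1}$ is a centred Gaussian with standard deviation at most $\sqrt3\theta/T$. Hence, over any $\ell$ steps in this range,

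$$\mathbb E\|c_{t+\ell}-c_t\|_1\le2\theta m\alpha^2,\qquad \mathbb E\|g_{t+\ell}-g_t\|\le\theta\sqrt n\,\alpha. \tag{3.3}$$

This bounds the second term of (3.2).

Fix $T<t\le2T$ and put $\gamma=g_{t+\ell}-g_t$. Both $x_{t-\ell}$ and $x_t$ are candidates at time $t+\ell$. Moreover $\psi_{q_t}(x_t)\le\psi_{q_t}(x_{t-\ell})$. Since $\varphi$ is 1-Lipschitz for the $L_1$ norm,

$$V_{t+\ell}\le\psi_{q_t}(x_{t-\ell})+\min\{\gamma^Tx_{t-\ell},\gamma^Tx_t\}+\|c_{t+\ell}-c_t\|_1. \tag{3.4}$$

The vector $\gamma$ is independent of $\mathcal F_t$, and its components are independent centred Gaussians with standard deviation $\theta\alpha$. So the conditional expectation of the minimum in (3.4) is $-\theta\alpha\|x_t-x_{t-\ell}\|/\sqrt{2\pi}$. Also, $g_t-g_{t-\ell}$ is centred and independent of $x_{t-\ell}$, which gives

$$\mathbb E\psi_{q_t}(x_{t-\ell})\le\mathbb EV_{t-\ell}+2\theta m\alpha^2.$$

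It follows that

$$\frac{\theta\alpha}{\sqrt{2\pi}}\,\mathbb E\|x_t-x_{t-\ell}\|\le\mathbb EV_{t-\ell}-\mathbb EV_{t+\ell}+4\theta m\alpha^2. \tag{3.5}$$

Now

$$\sum_{t=T+1}^{2T}(V_{t-\ell}-V_{t+\ell})=\sum_{i=-\ell}^{\ell-1}(V_{T+1+i}-V_{2T+1+i}),$$

and $\mathbb E|V_t|\le\Lambda^{O(1)}$. Thus the average over $t$ of the right side of (3.5) is at most $\Lambda^{O(1)}\alpha^2$. Dividing by $\theta\alpha$ proves (3.2). ∎

Lemmas 3.2 and 3.3 hold for every $T$. They remain true for any procedure that does not increase $\psi_q$. This already settles the case in which the iterates can be kept at vertices.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds, $m=0$, and $B_{jj}\le0$ for all $j$. Then a strict local minimizer $x^*$ of (1.1)-(1.2) with $\psi_q(x^*)\le\psi_q(d(q))$ can be found, with probability at least $1-1/\Lambda$, in $\Lambda^{O(1)}$ expected operations.*

*Proof.* Take $T=K^4$ and $\epsilon=K^{-4}$, and replace Procedure 2.2 by the following. As $\psi_q$ is concave in each coordinate, we can move the starting point to a vertex without increasing $\psi_q$. Changing the sign of coordinate $j$ of a vertex $x$ changes $\psi_q$ by

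$$D_j(x,q)=-2x_j(g+Bx)_j+2B_{jj}.$$

We make such changes until all $D_j\ge-\epsilon$. The expected cost is polynomial, as in Lemma 3.1. We accept $x_\tau$ if $D_j(x_\tau,q_\tau)>0$ for all $j$. In that case $x_j(g+Bx)_j<0$ for all $j$ at $x=x_\tau$, so $x_\tau$ is a strict local minimizer.

Consider the model experiment. Distinct vertices are at distance at least 2, so (3.2) with $\ell=1$ gives $\Pr(x_\tau\ne x_{\tau-1})\le1/K$. Given $\tau$ and $\mathcal F_{\tau-1}$, the number $D_j(x_{\tau-1},q_\tau)$ is Gaussian with standard deviation $2\theta K^{-2}$. The probability that it lies in $[-\epsilon,0]$ for some $j$ is at most $nK^{-2}/\theta\le1/K$. Outside these two events $x_\tau$ is accepted. Lemma 3.2 completes the proof. ∎

For a zero diagonal, the accepted points are local optima of a binary quadratic under single sign changes. Finding such a point is PLS-complete in the worst case, see Schäffer and Yannakakis(1991). Theorem 3.4 perturbs only the $n$ linear coefficients. It does not bound the number of steps of plain local search.

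## 4. Local Discussion

In general the iterates can move by arbitrarily small amounts, and stability does not by itself identify the active set. We need to measure how degenerate a Kuhn-Tucker pair is.

**Definition 4.1.** *Let $k\ge1$ and $0<\delta<1/2$. A vector $v$ is $(k,\delta)$-degenerate if at least one of the following holds:*

*(a) at least $k$ components of $v$ are within $\delta$ of an endpoint of their intervals;*

*(b) for the pattern of $v$, the matrix $M_{\Phi\Phi}$ has at least $k$ singular values not exceeding $\delta$.*

**Lemma 4.2.** *(1) If Step 3 of Algorithm 2.3 accepts, then $x^*=x(v^*)$ is a strict local minimizer of $\psi_{q_\tau}$ on $X$, and $\psi_{q_\tau}(x^*)\le\psi_{q_\tau}(d(q_\tau))$. (2) If $v_\tau$ is not $(1,\rho)$-degenerate, then Step 3 accepts.*

*Proof.* Write $q_\tau=(g,-c)$ and $\psi=\psi_{q_\tau}$. Note that $Q(v_\tau)$ has the same $c$ as $q_\tau$.

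(1) Let $u^*=u(v^*)$ and $y=c+A(x^*+p)$. Since $(x^*,u^*)$ is a Kuhn-Tucker pair,

$$\psi(x^*+p)-\psi(x^*)=(g+Bx^*+A^Tu^*)^Tp+[\varphi(y)-y^Tu^*]+\tfrac12p^TBp. \tag{4.1}$$

Because $v^*$ is interior to its cell, for $x^*+p\in X$ the first two terms are at least a positive multiple of

$$\sum_{j\notin F}|p_j|+\sum_{i\in J}|a_i^Tp|.$$

Hence they are at least a positive multiple of $\mathrm{dist}(p,Y)$. As $B$ is positive definite on $Y$, (4.1) is positive for all small feasible $p\ne0$.

For $p=x_\tau-x^*$ we have $p\in Y$, and the first two terms vanish because $v_\tau$ and $v^*$ have the same pattern. Thus $\psi(x^*)\le\psi(x_\tau)\le\psi(d(q_\tau))$.

(2) On the cell, the linear part of $-Q$ is block triangular. Its diagonal blocks are $M_{\Phi\Phi}$ and an identity matrix, and the remaining block has norm at most $\Lambda$. So its inverse has norm at most $2\Lambda/\rho$, and

$$\|v^*-v_\tau\|\le2\Lambda\epsilon/\rho\le\rho/2.$$

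Therefore $v^*$ is interior to the cell.

Suppose that $Y\neq\{0\}$. Let $p$ be the vector last computed in Step 3 of Procedure 2.2, and let $\lambda=p^TBp$. By its minimizing property there is $w\in\Re^J$ with $M_{\Phi\Phi}(p_F,w)=(\lambda p_F,0)$. Hence $|\lambda|>\rho$.

Both points $x_\tau\pm\rho p/(2\Lambda)$ lie in $X$. On the segment between them, $c_i+a_i^Tx$ is zero for $i\in J$ and keeps its sign for $i\notin J$. So $\psi$ is quadratic there. If $\lambda<0$, one endpoint lowers $\psi$ by at least $\rho^3/(8\Lambda^2)\ge\epsilon^2/(8\Lambda)$, and the procedure would not have stopped. Thus $\lambda>0$. ∎

The next two lemmas are used in alternation. The first shows that high degeneracy is unlikely for any pattern fixed in advance.

**Lemma 4.3.** *Let $q'\in\Re^N$ have independent Gaussian components, with arbitrary means and standard deviations at least $s$. Fix a pattern. The probability that some $(k,\delta)$-degenerate $v$ with this pattern satisfies $\|Q(v)-q'\|\le\delta$ is at most $(K\delta/s)^k$.*

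*Proof.* We may assume $k\le N$. Put $R=3\Lambda^{3/2}\delta$.

In case (a), move $k$ components of $v$ onto the nearby endpoints. The new vector is in the closed cell and within $\sqrt N\delta$ of $v$. Its image under $Q$ lies in an affine subspace of dimension at most $N-k$, which depends only on the pattern and the chosen endpoints. There are at most $(2N)^k$ choices, and $q'$ is within $R$ of one of these subspaces.

In case (b), there is a matrix $P$ with $k$ orthonormal rows, depending only on the pattern, such that $\|PM_{\Phi\Phi}\|\le\delta$. By (2.2),

$$Q(v)_\Phi=-M_{\Phi\Phi}z(v)_\Phi-b,$$

where $b$ depends only on the pattern. Hence $\|P(q'_\Phi+b)\|\le(1+\sqrt N)\delta\le R$. Again $q'$ is within $R$ of a fixed affine subspace of codimension $k$.

The orthogonal projection of $q'$ onto a $k$-dimensional subspace has density at most $(2\pi s^2)^{-k/2}$. So each of these events has probability at most $(R/s)^k$. Summing over at most $(3N)^k$ subspaces gives the result. ∎

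The second lemma shows that low degeneracy leaves few patterns near a given point. It does not assume that the multipliers are close to each other.

**Lemma 4.4.** *Let $\mathcal V\subset\Re^N$ contain no $(k,\delta)$-degenerate vector. Suppose that there are $\bar x$, $\bar q$ with*

$$\|x(v)-\bar x\|\le r,\qquad\|Q(v)-\bar q\|\le r\qquad\text{for all }v\in\mathcal V.$$

*(1) If $m=0$ and $Kr\le\delta$, then $\mathcal V$ has at most $2^k$ patterns.*

*(2) If $Kr\le\delta^2$, then $\mathcal V$ has at most $K^k$ patterns.*

*Proof.* Fix $v^0\in\mathcal V$, and let $D$ be the set of its components within $\delta$ of an endpoint. Then $|D|\le k-1$.

(1) By (2.3), every $v\in\mathcal V$ satisfies $\|v-v^0\|\le2(\Lambda+2)r\le\delta$. The pattern can therefore differ only on $D$, with two possibilities for each index.

(2) Let $F$, $J$, $\Phi$ refer to $v^0$. Take $v\in\mathcal V$, and write $x,u,g,c$ and $x^0,u^0,g^0,c^0$ for the quantities belonging to $v$ and $v^0$. The vectors $c+Ax$ and $c^0+Ax^0$ differ by at most $2(1+\Lambda)r<\delta$.

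If a $u$-index $i$ is outside $J\cup D$, then $|c_i^0+a_i^Tx^0|>\delta$. So $c_i+a_i^Tx$ has the same sign, and $u_i=u_i^0$. If $j\in F\setminus D$, then $x_j$ and $x_j^0$ both lie in $(-1,1)$. So component $j$ of $g+Bx+A^Tu$ vanishes for both pairs.

Let $H$ be the map $w\mapsto(A^Tw)_{F\setminus D}$, defined on those $w\in\Re^m$ whose support is contained in $J\cup D$. We have shown that $u-u^0$ is in its domain, and that

$$\|H(u-u^0)\|\le2(1+\Lambda)r. \tag{4.2}$$

Since $v^0$ is not $(k,\delta)$-degenerate, $\|M_{\Phi\Phi}z\|\ge\delta\|z\|$ on a subspace of $\Re^\Phi$ of codimension at most $k-1$. Require that $w$ be supported in $J$, that $(A^Tw)_{F\cap D}=0$, and that $(0,w_J)$ belong to this subspace. These are at most $2k-2$ linear conditions on the domain of $H$, and they imply

$$\|Hw\|=\|M_{\Phi\Phi}(0,w_J)\|\ge\delta\|w\|.$$

Consequently the span $\mathcal N$ of the eigenvectors of $H^TH$ with eigenvalues below $\delta^2$ has dimension at most $2k-2$. By (4.2),

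$$\mathrm{dist}(u-u^0,\mathcal N)\le2(1+\Lambda)r/\delta.$$

It now follows from (2.3) that $v$ is within $\Lambda^{O(1)}r/\delta\le\delta/2$ of a point $\hat v$ of the affine space

$$\mathcal A=\{v^0+(-A^Tw,\,w):\ w\in\mathcal N\},$$

which does not depend on $v$.

Consider the $4N$ hyperplanes on which a component equals an endpoint plus or minus $\delta/2$. An arrangement of $h$ hyperplanes in dimension $d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign vectors. So $\mathcal A$ is divided into at most $(8N+1)^{2k-2}$ classes.

The class of $\hat v$ determines the pattern of $v$, except at the indices where $\hat v_i$ is within $\delta/2$ of an endpoint. At these indices $v_i$ is within $\delta$ of that endpoint. Hence there are fewer than $k$ of them, each with two possibilities. The total number of patterns is at most $(8N+1)^{2k-2}2^k\le K^k$. ∎

We can now prove the main result.

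**Theorem 4.5.** *Under Assumption 2.1, Algorithm 2.3 accepts with probability at least $1-1/\Lambda$, taken over $q$ and the random choices of the algorithm. Whenever it accepts, its output $x^*$ is an exact strict local minimizer of (1.1)-(1.2) with $\psi_q(x^*)\le\psi_q(d(q))$. The expected number of operations is at most*

$$\Lambda^{\exp(O(\sqrt{\log N}))}\quad\text{in general},\qquad\Lambda^{O(\log n/\log\log n)}\quad\text{if }m=0. \tag{4.3}$$

*Proof.* The properties of the output follow from Lemma 4.2(1). By Lemma 3.1 and (2.8), the cost is $K^{O(e_L)}$. For $m>0$ we have $L\le\sqrt{2\log_{10}N}+2$, and for $m=0$ we have $e_L=6L$. This gives (4.3). By Lemma 3.2, it remains to show that the model experiment fails with probability at most $1/(2\Lambda)$.

For $0\le j\le L$ put

$$\ell_j=TK^{-2e_j},\qquad r_j=K^{2-e_j},\qquad\delta_j=s_jK^{-1-f_j}.$$

The $\ell_j$ are decreasing positive integers. From (2.6)-(2.7),

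$$Kr_{j+1}\le\delta_j^2\ \ \text{if }m>0,\qquad Kr_{j+1}\le\delta_j\ \ \text{if }m=0. \tag{4.4}$$

Given $\tau$ and $\mathcal F_{\tau-\ell_j}$, the components of $q_\tau$ are independent Gaussians. By (2.9), the first $n$ have standard deviation $\theta K^{-e_j}$, and the others have standard deviation at least $\theta K^{-3e_j}/\sqrt3$. So all these standard deviations are at least $s_j$.

Let $\mathcal S_0$ be the set of all patterns. For $1\le j\le L$, let $\mathcal V_j$ consist of those $v$ whose pattern is in $\mathcal S_{j-1}$ and which satisfy

$$\|x(v)-x_{\tau-\ell_j}\|\le r_j,\qquad\|Q(v)-q_{\tau-\ell_j}\|\le r_j. \tag{4.5}$$

Let $\mathcal S_j$ be the set of patterns of $\mathcal V_j$. The essential point is that $\mathcal S_j$ is determined by $\tau$ and $\mathcal F_{\tau-\ell_j}$.

Define deterministic numbers by $b_0=N$ and

$$k_j=\lceil b_j/f_j\rceil+1,\qquad b_{j+1}=\begin{cases}k_j,&m>0,\\ k_j/\log_2K,&m=0.\end{cases}$$

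Induction gives

$$b_j\le N10^{-j(j-1)/2}+4\ \ \text{if }m>0,\qquad b_j\le N(\log_2K)^{-j}+2\ \ \text{if }m=0.$$

In both cases $b_L\le5$, by the choice of $L$.

We exclude three kinds of events.

(i) For some $1\le j\le L$, we have $\|x_\tau-x_{\tau-\ell_j}\|+\|q_\tau-q_{\tau-\ell_j}\|>r_j/2$. By Lemma 3.3 and Markov's inequality, this has probability at most $2/K$ for each $j$.

(ii) For some $0\le j<L$, we have $|\mathcal S_j|\le K^{b_j}$, and some $(k_j,\delta_j)$-degenerate $v$ with pattern in $\mathcal S_j$ satisfies $\|Q(v)-q_\tau\|\le\delta_j$. Condition on $\tau$ and $\mathcal F_{\tau-\ell_j}$. By Lemma 4.3, the probability is at most $K^{b_j-f_jk_j}\le1/K$ for each $j$.

(iii) We have $|\mathcal S_L|\le K^5$, and some $(1,\rho)$-degenerate $v$ with pattern in $\mathcal S_L$ satisfies $\|Q(v)-q_\tau\|\le\rho$. In the same way, this has probability at most $K^5\cdot K\rho/s_L=1/K$.

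The total probability is at most $(3L+1)/K\le1/(2\Lambda)$. Suppose that none of these events occurs.

We show by induction that $|\mathcal S_j|\le K^{b_j}$. This holds for $j=0$ because $3\le K$. Assume it for some $j<L$. Every $v\in\mathcal V_{j+1}$ has its pattern in $\mathcal S_j$, and by (i), (4.4) and (4.5),

$$\|Q(v)-q_\tau\|\le\tfrac32r_{j+1}\le\delta_j.$$

By (ii), no such $v$ is $(k_j,\delta_j)$-degenerate. Lemma 4.4 and (4.4) then give $|\mathcal S_{j+1}|\le K^{b_{j+1}}$. In particular $|\mathcal S_L|\le K^5$.

Finally, $\|Q(v_\tau)-q_\tau\|\le\epsilon\le r_j/2$ for all $j\le L$. By (i), $v_\tau$ satisfies (4.5) for every $j$, so induction shows that its pattern belongs to $\mathcal S_L$. Since $\epsilon\le\rho$, it follows from (iii) that $v_\tau$ is not $(1,\rho)$-degenerate. By Lemma 4.2(2), Step 3 accepts. ∎

## 5. Consequences and Limitations

Theorem 4.5 extends to the quadratic program

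$$\min\ g^Tx+\tfrac12x^TBx\qquad s.t.\quad c+Ax\ge0,\quad x\in X, \tag{5.1}$$

with $m\ge1$. No constraint qualification is assumed.

**Corollary 5.1.** *Under Assumption 2.1, with probability at least $1-4/\Lambda$, one can either certify that (5.1) is infeasible or compute an exact strict local minimizer of it. The expected number of operations is $\Lambda^{\exp(O(\sqrt{\log N}))}$.*

*Proof.* Compute

$$\omega(c)=\max_{x\in X}\min_i(c_i+a_i^Tx)$$

by linear programming, and let $\hat x$ attain the maximum. If $\omega(c)<0$, the problem is infeasible.

Put $\delta=\Lambda^{-3}$. Adding $2\delta$ to every component of $c$ adds $2\delta$ to $\omega$. So Assumption 2.1(3) gives

$$\Pr(0\le\omega(c)\le\delta)\le2\delta\sqrt m\,\Lambda\le2/\Lambda.$$

Also $\Pr(\|g\|>\Lambda^2)\le1/\Lambda$.

Apply Algorithm 2.3 with $E=\emptyset$ and with $c$, $A$ multiplied by $\mu=5\Lambda^6$. Assumption 2.1 holds for these data with $\mu\Lambda$ in place of $\Lambda$. Suppose that $\omega(c)>\delta$ and $\|g\|\le\Lambda^2$. At an infeasible $x\in X$, the derivative of the penalty term along $\hat x-x$ is at most $-\mu\delta=-5\Lambda^3$. The derivative of the quadratic is at most $4\Lambda^{5/2}$. Hence every local minimizer of the penalty function is feasible. The penalty vanishes on the feasible set, so an accepted point is a strict local minimizer of (5.1). Adding the failure probabilities proves the result. ∎

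The computations of Liu and Yuan(2001) use the $L_\infty$ penalty. For inequality constraints, if $0<\mu<\mu'$ and $R\ge\max\{0,\max_i(-y_i)\}$, then

$$\mu\max\{0,\max_i(-y_i)\}=\min_{0\le t\le R}\Big\{\mu t+\mu'\sum_i\max\{0,-y_i-t\}\Big\}.$$

After scaling, this subproblem has the form (1.1)-(1.2) with one more variable, whose linear coefficient is a multiple of $\mu$. Theorem 4.5 therefore covers it when $\mu$ is perturbed together with $g$ and $c$, within bounds that allow $\mu'$ and $R$ to be fixed in advance.

Global minimization stays hard under the same perturbations. Let $m=0$, let $B$ be the adjacency matrix of a graph, and let $g$ be centred Gaussian with $\sigma=1/(10n)$. At a vertex $x$, the value $\frac12x^TBx$ is the number of edges minus twice the size of the corresponding cut. With probability at least $0.9$ we have $\|g\|_1<1$, and then a global minimizer yields a maximum cut. A global version of Theorem 4.5 would thus solve the maximum cut problem with $\exp(n^{o(1)})$ operations.

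Our results say nothing about an individual unperturbed subproblem, and they do not cover the Euclidean trust region. No numerical tests are reported. The main open question is whether the bounds (4.3) can be made polynomial. In the present proof each of the $L$ time scales loses a power of $\Lambda$, and for $m>0$ these powers grow geometrically.
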